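# The Schwarzian Bridge at Every Scale

Claude

*Autonomous unpublished manuscript*

**Sharp Comparison and Four Finite-Sample Phases**

## Abstract

Eriksson's Schwarzian bridge identifies the small-radius coefficient of the anisotropy $\kappa_g(r)$ of a neuron with sensitivity $(g')^p$: it is a multiple of the Schwarzian derivative $Sg(0)$. We replace this limit by an identity valid at every radius for isotropic spherical inputs. We then characterize the inputs for which a more negative Schwarzian forces a larger anisotropy. For Gaussian input, $0\le s_-\le -Sg\le s_+$ implies

$$1+\frac{s_-}{\psi_1(p)}\,r^2\le\kappa_g(r)\le 1+p\,s_+r^2\qquad(r>0),$$

where $\psi_1$ is the trigamma function. Both constants are optimal.

We also carry the bridge to finite samples. Suppose that $g'$ is even and $0<s_-\le s_+<\infty$. Let $\theta$ be the angle between the teacher and the bottom eigenvector of the weighted Gram matrix of $n$ Gaussian samples. Uniformly in $n\ge d\ge2$ and $r>0$, in probability,

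$$\sin\theta\asymp\min\Big\{1,\ \sqrt{\tfrac dn}\Big(r^{-2}+r^{-1/2}+\tfrac dn\sqrt{\min(r,n)}\Big)\Big\}.$$

At fixed confidence this solves the joint finite-radius problem posed by Eriksson. The law has four phases. The exact leading constant is determined by $Sg(0)$ in the first, and by $Sg(\infty)$ in the third when this limit exists.

**Keywords.** Schwarzian derivative; Löwner matrix; single neuron; Sturm comparison; weighted Gram matrix; bottom eigenvector.

## 1 Question, results, and scope

Call $g\in C^3(\mathbb R)$ a *centered activation* if $g'>0$ and $g''(0)=0$. Its Schwarzian and two-point Löwner matrix are

$$Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2,\qquad
L_g(x,y)=\begin{pmatrix}g'(x)&\frac{g(x)-g(y)}{x-y}\\ \frac{g(x)-g(y)}{x-y}&g'(y)\end{pmatrix}.$$

The logistic function $\sigma(t)=1/(1+e^{-t})$ has $S\sigma=-1/2$.

Fix $p>0$ and put $h=(g'/g'(0))^p$. Throughout, $X\in\mathbb R^d$ is isotropic and spherically symmetric, $d\ge2$, $u$ is a unit vector, and $Z=u^\top X$. By symmetry,

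$$H=\mathbb E[h(rZ)XX^\top]=\alpha(r)(I-uu^\top)+\beta(r)uu^\top,\qquad \kappa_g(r):=\frac{\alpha(r)}{\beta(r)}.$$

The central theorem of Eriksson [1, Theorem 6.1] states that

$$\lim_{r\downarrow0}\frac{\kappa_g(r)-1}{r^2}=-q_X\,p\,Sg(0)=-\frac{6q_Xp}{g'(0)^2}\lim_{\delta\to0}\frac{\det L_g(0,\delta)}{\delta^2},\qquad q_X=\frac{\mathbb E\|X\|^4}{d(d+2)}. \tag{1}$$

It assumes $g\in C^5$, bounded $h^{(4)}$, and six moments of $X$. We ask what the Schwarzian controls when $r$ is not small and when $H$ is replaced by a sample average.

We prove:

1. exact Löwner and Schwarzian formulas for $\kappa_g(r)$, which give (1) under weaker hypotheses (Theorem 2.1 and Corollary 2.2);
2. a comparison principle, with its equality case and a necessary and sufficient condition on the input (Theorem 3.1);
3. optimal two-sided Schwarzian bounds on $\kappa_g(r)$ at all radii (Theorem 3.2);
4. matching upper and lower bounds on the empirical angle for all $(n,d,r)$ (Theorem 4.1); and
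5. exact empirical constants in terms of $Sg(0)$ and $Sg(\infty)$ (Theorem 5.1).

The first three results concern spherical inputs. The last two concern Gaussian inputs and weights evaluated at a fixed teacher. They make no claim about estimation from labels.

## 2 An exact bridge

Let $V$ be the coordinate of $X$ along a unit vector orthogonal to $u$, so that $\alpha=\mathbb E[V^2h(rZ)]$ and $\beta=\mathbb E[Z^2h(rZ)]$. Put $G(t)=\int_0^th$. For $p=1$, $G$ is an affine normalization of $g$.

**Theorem 2.1 (exact order–anisotropy bridge).** *Let $g$ be centered, $r>0$, and $\mathbb E[\|X\|^2h(rZ)]<\infty$. Then*

$$\mathbb E\big[Z^2L_G(rZ,-rZ)\big]=\begin{pmatrix}\beta&\alpha\\ \alpha&\beta\end{pmatrix}. \tag{2}$$

*In particular, this averaged Löwner matrix has determinant $\beta^2(1-\kappa_g^2)$. If moreover $Sg\le0$ or $\mathbb E[V^2|Zh'(rZ)|]<\infty$, then*

$$\frac{\kappa_g(r)-1}{r^2}=-\frac p\beta\,\mathbb E\left[V^2Z^2h(rZ)\int_0^1Sg(srZ)\sqrt{\frac{g'(rZ)}{g'(srZ)}}\,ds\right]. \tag{3}$$

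*Proof.* Write $(Z,V)=\varrho(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ uniform and independent of $\varrho$. For $f\in C^1$, the $\vartheta$-derivative of $Vf(Z)$ is $Zf(Z)-V^2f'(Z)$. Hence

$$\mathbb E[Zf(Z)\mid\varrho]=\mathbb E[V^2f'(Z)\mid\varrho].$$

For $f(z)=G(rz)/r$ both integrands are nonnegative, and we get

$$\alpha=r^{-1}\mathbb E[ZG(rZ)]. \tag{4}$$

Together with $Z\stackrel d=-Z$, this proves (2).

Next, $y=(g'/g'(0))^{-1/2}$ satisfies

$$y''=-\tfrac12(Sg)\,y,\qquad y(0)=1,\quad y'(0)=0,\qquad h=y^{-2p}. \tag{5}$$

Integrating once gives

$$h'(t)=p\,t\,h(t)\int_0^1Sg(st)\frac{y(st)}{y(t)}\,ds. \tag{6}$$

If $Sg\le0$, then $th'(t)\le0$. Under either hypothesis we may therefore integrate the conditional identity for $f(z)=zh(rz)$. This gives $\alpha-\beta=-r\,\mathbb E[V^2Zh'(rZ)]$. Substitute (6) to obtain (3). $\square$

**Corollary 2.2 (the local bridge and its moment threshold).** *Let $g$ be centered. Suppose that $|h''(t)|\le K(1+|t|^\gamma)$ and $\mathbb E\|X\|^{4+\gamma}<\infty$ for some $\gamma\ge0$. Then (1) holds. If instead $Sg\le0$, $Sg(0)<0$ and $\mathbb E\|X\|^4=\infty$, then $(\kappa_g(r)-1)/r^2\to\infty$ as $r\downarrow0$.*

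*Proof.* We have $\mathbb E[V^2Z^2]=q_X$, and $\beta\to1$ in both cases. In the first case $|h'(t)/t|\le K(1+|t|^\gamma)$, so dominated convergence applies to (3). The second equality in (1) is Taylor's formula. In the second case apply Fatou's lemma to (3). $\square$

The case $\gamma=2$ contains the hypotheses of [1, Theorem 6.1]. The case $\gamma=0$, which includes every logistic power, needs only four moments.

## 3 Sharp global comparison

In this section assume $\Pr\{X=0\}=0$, so that $Z$ has an even density $f_Z$. Define

$$T(z)=\int_z^\infty sf_Z(s)\,ds,\qquad z_*=\sup\{z:T(z)>0\},\qquad \eta(z)=\frac{z^2f_Z(z)}{T(z)}\quad(0<z<z_*).$$

Call $X$ *scale-regular* if $\eta$ agrees almost everywhere with a nondecreasing function. Equivalently, $x\mapsto T(e^x)$ is log-concave.

It suffices that $x\mapsto f_Z(e^x)$ be log-concave, since $T(e^x)=\int_x^\infty e^{2s}f_Z(e^s)\,ds$. This covers all log-concave spherical laws and the isotropic Student laws. The uniform law on the sphere also qualifies, with $\eta=(d-1)z^2/(d-z^2)$. A mixture of two spheres in $\mathbb R^3$ does not, because $f_Z$ jumps down at the smaller radius.

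**Theorem 3.1 (Schwarzian comparison and its exact domain).** *For each $p>0$, the following are equivalent.*

*(a) $X$ is scale-regular.*

*(b) Whenever $g_1,g_2$ are centered, $g_1'$ and $g_2'$ are bounded, at least one of these derivatives is even, and $Sg_1\le Sg_2$, one has $\kappa_{g_1}(r)\ge\kappa_{g_2}(r)$ for all $r>0$.*

*When they hold, equality in (b) at a single radius $r$ forces $g_1$ to be an affine function of $g_2$ on $(-rz_*,rz_*)$.*

*Proof.* Put $\bar h(t)=h(t)+h(-t)$. By (4) and Tonelli's theorem, $\alpha=\int_0^{z_*}\bar h(rz)T(z)\,dz$. Also $\beta=\int_0^{z_*}\bar h(rz)\eta(z)T(z)\,dz$. Thus

$$\frac1{\kappa_g(r)}=\int\eta\,d\nu_g, \tag{7}$$

where $\nu_g$ is the probability measure on $(0,z_*)$ with density proportional to $\bar h(rz)T(z)$.

Assume (a). By (5), the Wronskian $y_1'y_2-y_1y_2'$ vanishes at zero and has derivative $\frac12(Sg_2-Sg_1)y_1y_2\ge0$. Therefore

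$$h_1/h_2\ \text{ is nondecreasing on }(-\infty,0]\text{ and nonincreasing on }[0,\infty). \tag{8}$$

Since one profile is even, $R(z)=\bar h_1(rz)/\bar h_2(rz)$ is nonincreasing for $z\ge0$. Consequently

$$\iint(\eta(z)-\eta(z'))(R(z)-R(z'))\,d\nu_{g_2}(z)\,d\nu_{g_2}(z')\le0.$$

As $d\nu_{g_1}\propto R\,d\nu_{g_2}$, this and (7) give (b).

The inequality is strict unless $\eta$ or $R$ is constant. A constant $\eta$ would make $T$ a multiple of a power of $z$, which is incompatible with $0<T(0)<\infty$ and $T(z_*-)=0$. So equality forces $R\equiv1$. By (8), $h_1=h_2$ on $(-rz_*,rz_*)$, which is the equality statement.

Now suppose that (a) fails. There are Lebesgue points $z_1<z_2$ of $\eta T$ in $(0,z_*)$ with $\eta(z_1)>\eta(z_2)$. Let $m_\epsilon$ be a standard mollifier, and define odd functions by

$$g_2'(t)=e^{-1/\epsilon}+m_\epsilon(|t|-z_1)+m_\epsilon(|t|-z_2),\qquad g_1=\tanh\circ g_2.$$

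The Schwarzian chain rule gives $Sg_1=Sg_2-2(g_2')^2\le Sg_2$.

Take $r=1$ and let $\epsilon\to0$. By (7), $1/\kappa_{g_2}$ tends to the average of $\eta(z_1),\eta(z_2)$ with weights $T(z_1),T(z_2)$. For $g_1$ the limiting weights are $c_1T(z_1),c_2T(z_2)$, where $c_1$ and $c_2$ are weighted averages of $\operatorname{sech}^{2p}$ over $(0,1)$ and $(1,2)$ respectively. Since $c_1>c_2$, we have $\kappa_{g_1}(1)<\kappa_{g_2}(1)$ for small $\epsilon$. Hence (b) fails. $\square$

The logistic curve has constant Schwarzian, so it is extremal on both sides.

**Theorem 3.2 (global Schwarzian bridge).** *Let $X$ be scale-regular, and let $g$ be centered with $0\le s_-\le-Sg\le s_+$. For every $r>0$,*

$$\kappa_\sigma\big(\sqrt{2s_-}\,r\big)\le\kappa_g(r)\le\kappa_\sigma\big(\sqrt{2s_+}\,r\big). \tag{9}$$

*For Gaussian input,*

$$\frac{s_-}{\psi_1(p)}\le\frac{\kappa_g(r)-1}{r^2}\le p\,s_+, \tag{10}$$

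*and neither constant can be improved. The lower bounds also hold when $s_+=\infty$.*

*Proof.* By (6), $g'$ is bounded. The activation $\sigma(\sqrt{2s}\,t)$ has Schwarzian $-s$, an even derivative, and anisotropy $\kappa_\sigma(\sqrt{2s}\,r)$. Theorem 3.1 gives (9). For $s=0$ compare with the identity map.

For $g=\sigma$, the product formula for $\cosh$ gives

$$h(t)=\operatorname{sech}^{2p}(t/2)=\mathbb Ee^{-\omega t^2/2},\qquad \omega=\sum_{j\ge1}\frac{2\omega_j}{\pi^2(2j-1)^2},$$

with independent $\omega_j\sim\mathrm{Gamma}(2p,1)$. This is the Pólya–Gamma mixture [7], and $\mathbb E\omega=p/2$. For Gaussian input, $\alpha=\mathbb E(1+\omega r^2)^{-1/2}$ and $\beta=\mathbb E(1+\omega r^2)^{-3/2}$. Hence

$$\frac{\kappa_\sigma(r)-1}{r^2}=\frac{\mathbb E[\omega(1+\omega r^2)^{-3/2}]}{\mathbb E(1+\omega r^2)^{-3/2}}.$$

For $r_1<r_2$, the ratio $(1+\omega r_1^2)/(1+\omega r_2^2)$ decreases in $\omega$. The covariance inequality used above shows that the displayed quantity decreases in $r$. Its limit at zero is $p/2$. Its limit at infinity is $\int h\big/\int t^2h=1/(2\psi_1(p))$ [1, Theorem 7.2]. With (9), this proves (10), and $g=\sigma$ shows that both constants are optimal. $\square$

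For $p=1$ the constants in (10) are $6/\pi^2$ and $1$. No symmetry of $g$ is required.

## 4 The finite-sample bridge

For the rest of the paper assume

$$X\sim N(0,I_d),\qquad g\text{ is centered},\qquad g'\text{ is even},\qquad 0<s_-\le-Sg\le s_+<\infty. \tag{P}$$

For iid copies $X_i$ of $X$, let

$$\widehat H=\frac1n\sum_{i=1}^nh(ru^\top X_i)X_iX_i^\top.$$

Let $\hat u$ be a unit eigenvector for its smallest eigenvalue, and let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\hat u$ and $u$. Put

$$\Delta=\sqrt{\frac dn}\left(\frac1{r^2}+\frac1{\sqrt r}+\frac dn\sqrt{\min(r,n)}\right).$$

**Theorem 4.1 (joint angle law).** *For every $\delta\in(0,1)$ there is $K=K(p,s_-,s_+,\delta)$ such that, for all $n\ge d\ge2$ and $r>0$,*

$$\Pr\big\{K^{-1}\min(1,\Delta)\le\sin\theta\le K\min(1,\Delta)\big\}\ge1-\delta.$$

The four phases are as follows.

| Radius | $r\le1$ | $1\le r\le n/d$ | $n/d\le r\le n$ | $r\ge n$ |
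|---|---|---|---|---|
| Order of $\Delta$ | $r^{-2}\sqrt{d/n}$ | $\sqrt{d/(nr)}$ | $\sqrt{rd^3/n^3}$ | $d^{3/2}/n$ |

Saturation improves the eigenvector until $r\asymp n/d$ and then degrades it. In the last two phases $\widehat H$ need not approximate $H$, so we analyze it through a weighted least-squares problem.

### 4.1 Notation and Gaussian facts

For nonnegative random variables, $U\lesssim U'$ means that for every $\delta>0$ there is $K=K(p,s_-,s_+,\delta)$ with $\Pr\{U>KU'\}\le\delta$, uniformly in all other parameters. We write $\asymp$ when both directions hold. The relation is preserved by finite sums and products. By Markov's inequality, $U\lesssim\mathbb E[U\mid\mathcal F]$ for any $\sigma$-field $\mathcal F$. Unmarked matrix norms are operator norms.

Let $\Gamma$ be a $q\times j$ standard Gaussian matrix with least singular value $\varsigma(\Gamma)$. We use four known facts.

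- **(G1)** For a fixed matrix $D$, $\mathbb E\|D\Gamma\|\le\|D\|_F+\sqrt j\,\|D\|$ [8, Proposition 10.1].
- **(G2)** If $q\ge2j-1$, then $\Pr\{\varsigma(\Gamma)\le\epsilon\sqrt q\}\le6\epsilon$. This follows from the Chen–Dongarra bound $\Pr\{\varsigma(\Gamma)\le t\}\le(et\sqrt q/(q-j+1))^{q-j+1}$ [8, Proposition A.3]. For $j=1$ it follows from the chi-square Chernoff bound.
- **(G3)** If $q\le j$ and $z$ is fixed, then $z^\top(\Gamma\Gamma^\top)^{-1}z\stackrel d=\|z\|^2/\chi^2_{j-q+1}$. If $j\ge q+2$, then $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(j-q-1)$ [9, Section 3.2].
- **(G4)** For $n\ge d$, $\|\widehat H-H\|\lesssim\sqrt{d/n}$. This is the covariance bound [10, Remark 5.40] for the vector $\sqrt{h(rZ)}X$, which is uniformly sub-Gaussian because $h\le1$.

Put $m=d-1$ and take $u=e_d$. After changing signs and reordering the samples, write $X_i=(Y_i,A_i)$ with $0<A_1<\dots<A_n$. The $A_i$ are half-normal order statistics. The $Y_i$ are iid $N(0,I_m)$ and independent of $A$. Define

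$$w_i=h(rA_i),\qquad C=\sum_iw_iY_iY_i^\top,\qquad b=\sum_iw_iA_iY_i,\qquad Q(x)=\sum_iw_i(A_i-Y_i^\top x)^2.$$

The minimizer of $Q$ is $v=C^{-1}b$. Given $A$,

$$\|b\|^2\stackrel d=\chi_m^2\sum_iw_i^2A_i^2. \tag{11}$$

Let $\lambda$ be the smallest eigenvalue of $n\widehat H$. The quadratic form of $n\widehat H$ at $(-x,1)$ is $Q(x)$, so $0\le\lambda\le Q(v)$. By interlacing, $\lambda_{\min}(C)$ lies between $\lambda$ and the next eigenvalue.

If $\theta<\pi/2$, which is automatic when $\lambda<\lambda_{\min}(C)$, then $\hat u\propto(-x,1)$ with

$$\|x\|=\tan\theta,\qquad (C-\lambda I)x=b,\qquad v=(I-\lambda C^{-1})x.$$

Therefore

$$\tan\theta\ge\max\Big\{\|v\|,\frac{\|b\|}{\|C-\lambda I\|}\Big\},\qquad
\tan\theta\le\frac{\|v\|}{1-Q(v)/\lambda_{\min}(C)}, \tag{12}$$

the upper bound holding when its denominator is positive.

Finally, put $a=p\sqrt{2s_-}$ and $a'=p\sqrt{2s_+}$. Applying (8) to $g$ and the two extremal logistic curves gives

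$$e^{-a'(t-s)}\le\frac{h(t)}{h(s)}\le\min\{1,4^pe^{-a(t-s)}\}\qquad(0\le s\le t). \tag{13}$$

### 4.2 Three lemmas

Assume $r\ge1$ and set

$$k=\lceil n/r\rceil,\qquad N=\frac{m^3}{n^2},\qquad \zeta_q^2=\sum_{i\le q}A_i^2.$$

The integer $k$ is the index scale on which the weights decay. In this notation,

$$\Delta\asymp\frac{\sqrt{mk}}n+\sqrt{\frac Nk}\ \ge\ \frac{2m}n. \tag{14}$$

**Lemma 4.2 (ordered weights).** *Let $1\le q\le n$.*

*(a) $\zeta_q^2\asymp q^3/n^2$.*

*(b) If $1\le i\le q\le n/2$ and $q-i\le2(k-1)$, then $w_i\lesssim w_q$.*

*(c) There is a random $\xi_q\gtrsim1$ such that $w_{i'}/w_i\le4^pe^{-\xi_q(i'-i)/k}$ for all $i\le q\le i'$.*

*(d) One has*

$$\sum_{i\ge q}w_i\lesssim kw_q,\qquad \sum_{i\le q}\frac1{w_i}\lesssim\frac k{w_q},\qquad \sum_{i\ge q}w_iA_i^2\lesssim w_q\frac{(q+k)^3}{n^2}.$$

*Proof.* Let $F$ be the half-normal distribution function. Its density is decreasing and at most one. We may write $F(A_i)=\Pi_i/\Pi_{n+1}$, where $\Pi_i$ are partial sums of iid standard exponentials. Put $A_0=\Pi_0=0$.

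The strong law gives $\inf_{j\ge1}\Pi_j/j>0$ almost surely. Apply this to the increments on each side of $q$. Since $|A_i-A_q|\ge|\Pi_i-\Pi_q|/\Pi_{n+1}$ and $r/n\ge1/k$, there is $\xi_q\gtrsim1$ with

$$ar|A_i-A_q|\ge\xi_q|i-q|/k\quad\text{for all }i. \tag{15}$$

With (13), this gives (c). Geometric summation gives the first two bounds in (d).

If $q\le n/2$, then $1-F(A_q)\gtrsim1$, and so $F'(A_q)\gtrsim1$. Hence

$$A_q-A_i\le\frac{\Pi_q-\Pi_i}{\Pi_{n+1}F'(A_q)}\lesssim\frac{q-i}n\qquad(0\le i\le q).$$

Since $r(k-1)\le n$, (13) gives (b). Taking $i=0$ gives the upper bound in (a) for such $q$. For $q>n/2$ use $\zeta_n^2\lesssim n$. The lower bound in (a) follows from $A_{\lceil q/2\rceil}\ge F(A_{\lceil q/2\rceil})\gtrsim q/n$.

For $q>n/2$, the last sum in (d) is at most $w_q\zeta_n^2$, which suffices. For $q\le n/2$, use $A_i^2\le2A_q^2+2(A_i-A_q)^2$. By (13), for $i\ge q$ the term $w_i(A_i-A_q)^2$ is at most a constant times $w_qr^{-2}e^{-ar(A_i-A_q)/2}$. By (15) the sum is thus $\lesssim kw_q(A_q^2+r^{-2})$. Conclude with $A_q\lesssim q/n$ and $1/r\le k/n$. $\square$

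The next lemma is the main estimate. The heavily weighted samples act almost as linear constraints, leaving a problem of dimension about $k$.

**Lemma 4.3 (smallest eigenvalue under graded weights).** *If $k\le m$ and $m+k-1\le n$, then*

$$\lambda_{\min}(C)\gtrsim k\,w_{m+k-1}.$$

*Proof.* Put $j_l=\min(2^lk,m)$ for $l=0,1,\dots$, stopping when $j_l=m$. Let $E_l$ be the orthogonal complement of $Y_1,\dots,Y_{m-j_l}$. These spaces increase to $\mathbb R^m$, and $\dim E_l=j_l$ almost surely.

Let $B_0$ have rows $Y_i^\top$ for $m-k<i\le m+k-1$. For $l\ge1$, let $B_l$ have rows $Y_i^\top$ for $m-j_l<i\le m-j_{l-1}$. Then $B_l$ is independent of $E_t$ for every $t\ge l$. The restriction $B_0|_{E_0}$ is a $(2k-1)\times k$ Gaussian matrix. For $l\ge1$, $B_l|_{E_l}$ is Gaussian with $j_l$ columns, at most $j_l/2$ rows, and kernel $E_{l-1}$.

Fix $K\ge1$. By (G1), (G2) and a union bound, with probability at least $1-18/K$,

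$$\varsigma(B_l|_{E_l})\ge\frac{\sqrt{j_l}}{K2^l}\quad\text{for all }l,\qquad
\|B_l|_{E_t}\|\le K2^t\sqrt{j_t}\quad\text{for all }t>l.$$

Here $\varsigma$ denotes the least nonzero singular value. Work on this event.

Decompose any $x\in\mathbb R^m$ as $\sum_lx_l$, with $x_0\in E_0$ and $x_l\in E_l\cap E_{l-1}^\perp$ for $l\ge1$. Set $U_l=\sum_{t\ge l}K2^t\sqrt{j_t}\,\|x_t\|$. Since $B_lx_l=B_lx-\sum_{t>l}B_lx_t$,

$$U_l-U_{l+1}\le K^24^l\big(\|B_lx\|+U_{l+1}\big).$$

Iteration yields

$$\sqrt k\,\|x\|\le U_0\le\sum_lD_l\|B_lx\|,\qquad D_l=(2K^2)^{l+1}2^{l(l+1)}.$$

Write $w=w_{m+k-1}$ and $\xi=\xi_{m+k-1}$. The rows of $B_0$ have weight at least $w$. By Lemma 4.2(c), for $l\ge1$ the rows of $B_l$ have weight at least $4^{-p}e^{\xi2^{l-1}}w$. Cauchy–Schwarz gives

$$k\|x\|^2\le\frac{x^\top Cx}{w}\Big(D_0^2+4^p\sum_{l=1}^\infty D_l^2e^{-\xi2^{l-1}}\Big).$$

The series converges, depends only on $K$ and $\xi$, and decreases in $\xi$. Since $\xi\gtrsim1$, the lemma follows. $\square$

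For $1\le j<m$ put $q=m-j$, and let $\Gamma$ have rows $Y_1^\top,\dots,Y_q^\top$. Define

$$\phi=(\Gamma\Gamma^\top)^{-1}(A_1,\dots,A_q)^\top,\qquad v_j=\Gamma^\top\phi.$$

Thus $v_j$ is the shortest vector with $Y_i^\top v_j=A_i$ for all $i\le q$. Set $v_m=0$ and $\zeta_0=0$.

**Lemma 4.4 (partial interpolation).**

*(a) Given $A$, $\|v_j\|^2\stackrel d=\zeta_{m-j}^2/\chi^2_{j+1}$.*

*(b) If $k\le m$, then $\|v_k\|^2\lesssim N/k$ and $Q(v_k)\lesssim w_{m-k+1}N$.*

*(c) If $k\le j<m$, then $\sum_{i\le q}\phi_i^2/w_i\lesssim\|v_j\|^4/(\zeta_q^2w_q)$.*

*Proof.* Part (a) is (G3). With Lemma 4.2(a), it gives the first bound in (b). Given $A$ and $Y_1,\dots,Y_{m-k}$, the mean of $Q(v_k)$ is $\sum_{i>m-k}w_i(A_i^2+\|v_k\|^2)$. Lemma 4.2(d) completes (b).

For (c), put $e=(A_1,\dots,A_q)^\top/\zeta_q$. Then

$$\phi=\zeta_q^{-1}\|v_j\|^2(e+e'),\qquad e'\perp e.$$

Condition on $A$ and rotate $\mathbb R^q$ so that $e$ is the first basis vector. Let $\gamma^\top$ be the first row of the rotated Gaussian matrix, and let $\Gamma'$ consist of the other rows. Block inversion gives $e'=-(\Gamma'\Gamma'^\top)^{-1}\Gamma'\gamma$ in the remaining coordinates. By (G3), $\mathbb E[e'e'^\top\mid A]=(I-ee^\top)/j$.

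In the original coordinates, Lemma 4.2(d) now gives $\sum_ie_i'^2/w_i\lesssim k/(jw_q)\le1/w_q$. Also $\sum_ie_i^2/w_i\le1/w_q$, since the weights are nonincreasing. $\square$

### 4.3 Proof of Theorem 4.1

We prove the two bounds separately, using $\sin\theta\asymp\min(1,\tan\theta)$.

*Bounded radius.* Fix $r_0$ and let $r\le r_0$. In this step constants may depend on $r_0$. Here $\Delta\asymp r^{-2}\sqrt{d/n}$. By (13), $\beta\asymp1$, so (10) gives $\alpha-\beta\asymp r^2$. Weyl's inequality gives $|\lambda/n-\beta|\le\|\widehat H-H\|$. Hence

$$(\alpha-\beta)\sin\theta=\|(H-\beta I)\hat u\|\le2\|\widehat H-H\|,$$

and (G4) gives the upper bound. Likewise,

$$\big\|n^{-1}(C-\lambda I)-(\alpha-\beta)I\big\|\le2\|\widehat H-H\|. \tag{16}$$

The strong law and (13) give $\sum_iw_i^2A_i^2\ge\sum_iA_i^2e^{-2a'r_0A_i}\gtrsim n$. By (11), (12) and (16),

$$\tan\theta\gtrsim\frac{\sqrt{d/n}}{r^2+\sqrt{d/n}}\asymp\min(1,\Delta).$$

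*Upper bound at large radius.* Let $r\ge r_0\ge8$, with $r_0$ chosen below in terms of $p,s_\pm,\delta$. If $n<r_0m$, then $\Delta\gtrsim1/r_0$ by (14) and the upper bound is trivial. Otherwise $k\le2n/r_0$, and both $2k-1$ and $m+k-1$ are at most $n/2$.

Suppose $k\le m$. Lemmas 4.2(b), 4.3 and 4.4(b) give

$$\frac{Q(v)}{\lambda_{\min}(C)}\le\frac{Q(v_k)}{\lambda_{\min}(C)}\lesssim\frac Nk. \tag{17}$$

Put $z=(-v_k,1)$. Since $\|z\|\ge1$, interlacing gives $Q(v_k)\ge\lambda_{\min}(C)\sin^2\angle(z,\hat u)$. Thus

$$\sin\theta\le\sin\angle(u,z)+\sin\angle(z,\hat u)\le\|v_k\|+\sqrt{Q(v_k)/\lambda_{\min}(C)}\lesssim\sqrt{N/k}.$$

Suppose $k>m$. Keeping the first $2k-1$ terms of $C$ and using (G2) and Lemma 4.2(b), we get $\lambda_{\min}(C)\gtrsim kw_1$. By Lemma 4.2(d) and (11),

$$Q(v)\le Q(0)\lesssim w_1k^3/n^2,\qquad \|b\|^2\lesssim mw_1^2k^3/n^2.$$

So $Q(v)/\lambda_{\min}(C)\lesssim(k/n)^2\le4/r_0^2$, with a constant independent of $r_0$. Choose $r_0$ so that this ratio is at most $1/2$ outside probability $\delta/4$. On that event (12) bounds $\tan\theta$ by $2\|b\|/\lambda_{\min}(C)$, which is $\lesssim\sqrt{mk}/n$. By (14), this completes the upper bound.

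*Lower bound at large radius.* It remains to treat $r\ge4$, where $k\le n/2$. By (11) and Lemma 4.2,

$$\|b\|^2\gtrsim mw_k^2\zeta_k^2\gtrsim mw_1^2k^3/n^2.$$

By (G1), $\|C\|\lesssim\sum_iw_i+mw_1\lesssim(k+m)w_1$. Therefore

$$\tan\theta\ge\|v\|\ge\frac{\|b\|}{\|C\|}\gtrsim\Big(\frac k{k+m}\Big)^2\Delta.$$

Let $\tau$ be an integer, chosen below in terms of $p,s_\pm,\delta$. The last display suffices when $k\ge m/(2\tau)$.

Otherwise take $j=\tau k$ and $q=m-j>m/2$, so that $\zeta_q^2\asymp N$. We have

$$\|v_j\|^2=\sum_{i\le q}\phi_iA_i=v_j^\top v+\sum_{i\le q}\phi_i(A_i-Y_i^\top v).$$

By Cauchy–Schwarz, Lemma 4.4 and Lemma 4.2(c), the absolute value of the last sum is at most

$$\Big(Q(v)\sum_{i\le q}\frac{\phi_i^2}{w_i}\Big)^{1/2}\lesssim\|v_j\|^2\Big(\frac{w_{m-k+1}}{w_q}\Big)^{1/2}\le2^p\|v_j\|^2e^{-\xi_q(\tau-1)/2}.$$

The implicit constant does not depend on $\tau$. For large enough $\tau$, the sum is therefore at most $\|v_j\|^2/2$ outside probability $\delta/4$. On that event $\tan\theta\ge\|v\|\ge\|v_j\|/2$. Finally, $\|v_j\|\gtrsim\sqrt{N/(\tau k)}\gtrsim\Delta/\sqrt\tau$ by Lemma 4.4(a) and (14). $\square$

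## 5 Exact constants from both ends of the Schwarzian

Here $(n,d,r)$ varies along a sequence with $g$ and $p$ fixed. We write $U\sim U'$ when $U/U'\to1$ in probability.

**Theorem 5.1 (empirical Schwarzian constants).** *Assume (P).*

*(i) If $r\to0$, $d\to\infty$ and $nr^4/d\to\infty$, then*

$$\tan\theta\sim\frac{\sqrt{d/n}}{p\,|Sg(0)|\,r^2}.$$

*(ii) Suppose that $Sg(t)\to-s_\infty$ as $t\to\infty$. If $n/r\to\infty$, $rd/n\to\infty$ and $rd^3/n^3\to0$, then*

$$\tan^2\theta\sim\frac{\pi^{3/2}}6\,p\sqrt{s_\infty}\;\frac{rd^3}{n^3}.$$

*Proof.* For (i), dominated convergence in (3) gives $\alpha-\beta\sim p|Sg(0)|r^2$. By (16) and (G4), $C-\lambda I=n(\alpha-\beta)(I+o_P(1))$. By (11), $\|b\|^2\sim nd$. Now use $\tan\theta=\|(C-\lambda I)^{-1}b\|$.

For (ii), the hypotheses give $k\sim n/r\to\infty$, $m/k\to\infty$, $N/k\to0$ and $m/n\to0$. By (12) and (17), $\tan\theta\sim\|v\|$. With $\Lambda=p\sqrt{\pi s_\infty}$, it remains to prove

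$$\|v\|^2\sim\frac\pi6\,\frac{\Lambda N}k. \tag{18}$$

Divide all weights by $w_m$. This changes neither $v$ nor the lemmas of Section 4.2, which are homogeneous in the weights. Fix an integer $\tau\ge2$ and put

$$j=\tau k,\qquad q=m-j,\qquad \mathcal W=\{q+1,\dots,m+j\}.$$

*Step 1: the weights in the window.* By (5), $f=y'/y$ is nonnegative on $[0,\infty)$ and satisfies $f'=-Sg/2-f^2$. For large $t$, $f'$ is bounded away from zero and directed toward $\sqrt{s_\infty/2}$ whenever $f$ lies outside a fixed neighborhood of that value. Thus $f\to\sqrt{s_\infty/2}$, and $(\log h)'=-2pf\to-p\sqrt{2s_\infty}$.

Use the representation $F(A_i)=\Pi_i/\Pi_{n+1}$, the value $F'(0)=\sqrt{2/\pi}$, and the law of large numbers. They give $\zeta_q^2\sim\pi N/6$ and $rA_q\to\infty$. They also give

$$r(A_i-A_m)=\sqrt{\pi/2}\,(i-m)/k+o_P(1)$$

uniformly for $|i-m|\le j+1$. Hence, uniformly in that range,

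$$w_i\sim e^{-\Lambda(i-m)/k}. \tag{19}$$

*Step 2: a constrained problem.* Let $\Gamma,\phi,v_j$ be as in Lemma 4.4, and let $E=\ker\Gamma$, of dimension $j$. Let $\tilde v$ minimize

$$\widetilde Q(x)=\sum_{i\in\mathcal W}w_i(A_i-Y_i^\top x)^2\quad\text{over }x\in v_j+E.$$

For $i\in\mathcal W$ decompose $Y_i=\gamma_i+z_iv_j/\|v_j\|+Y_i'$, where $\gamma_i\in E$ and $Y_i'$ is orthogonal to $E$ and $v_j$. Given $A$ and $\Gamma$, the variables $\gamma_i,z_i,Y_i'$ are independent standard Gaussians in their respective spaces.

Sums in this step run over $\mathcal W$. Put $D=\sum w_i\gamma_i\gamma_i^\top$, acting on $E$, and let $P$ have columns $w_iD^{-1}\gamma_i$. Then

$$\tilde v=v_j+P\big(A_{\mathcal W}-\|v_j\|z\big).$$

Let $D_i=D-w_i\gamma_i\gamma_i^\top$. The singular values of a $j'\times j$ Gaussian matrix with $j'\ge j$ lie within $\sqrt j+t$ of $\sqrt{j'}$ outside probability $2e^{-t^2/2}$ [10, Corollary 5.35]. By (19) and a union bound, with probability tending to one, all eigenvalues of $D$ and of every $D_i$ lie in $[k/K,Kk]$. Here $K$ depends on $\tau$ and $\Lambda$.

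In particular, $\|P\|^2\le w_q\|D^{-1}\|=O_P(1/k)$. It follows that $\|PA_{\mathcal W}\|^2=O_P(m^2/n^2)=o_P(\|v_j\|^2)$ and $\|Pz\|^2=\|P\|_F^2+o_P(1)$. Since $v_j\perp E$,

$$\|\tilde v\|^2\sim\|v_j\|^2\big(1+\|P\|_F^2\big). \tag{20}$$

Put $t_s=\operatorname{tr}D^{-s}$ for $s=1,2$, and $\ell_i=w_it_1/(1+w_it_1)$. Bernstein's inequality for weighted chi-square sums, followed by interlacing, gives

$$\gamma_i^\top D_i^{-s}\gamma_i\sim\operatorname{tr}D_i^{-s}\sim t_s$$

uniformly in $i$. By the Sherman–Morrison formula, again uniformly,

$$w_i\gamma_i^\top D^{-1}\gamma_i\sim\ell_i,\qquad \gamma_i^\top D^{-2}\gamma_i\sim t_2(1-\ell_i)^2.$$

Insert these in the identities $\sum w_i\gamma_i^\top D^{-1}\gamma_i=j$ and $\sum w_i\gamma_i^\top D^{-2}\gamma_i=t_1$, and in $\|P\|_F^2=\sum w_i^2\gamma_i^\top D^{-2}\gamma_i$. Since $w_i(1-\ell_i)=\ell_i/t_1$, we obtain

$$\sum\ell_i\sim j,\qquad t_2\sum\ell_i(1-\ell_i)\sim t_1^2,\qquad \|P\|_F^2\sim\frac{t_2}{t_1^2}\sum\ell_i^2.$$

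Consequently $1+\|P\|_F^2\sim j\big/\sum\ell_i(1-\ell_i)$.

By (19), $k^{-1}\sum\ell_i=\int_{-\tau}^\tau\sigma(\log t_1-\Lambda s)\,ds+o_P(1)$. The integral is strictly increasing in $t_1$ and equals $\tau$ at $t_1=1$. So $t_1\to1$ in probability, and

$$\sum\ell_i(1-\ell_i)\sim k\int_{-\tau}^\tau\sigma'(\Lambda s)\,ds=\frac k\Lambda\tanh\frac{\Lambda\tau}2.$$

Lemma 4.4(a) gives $j\|v_j\|^2\sim\zeta_q^2$. Thus (20) becomes

$$\|\tilde v\|^2\sim\frac\pi6\,\frac{\Lambda N}k\coth\frac{\Lambda\tau}2. \tag{21}$$

*Step 3: removing the constraints.* In this step each bound $\lesssim$ holds eventually along the sequence for fixed $\tau$, with constants independent of $\tau$.

Since $v_k\in v_j+E$, Lemma 4.4(b) gives $\widetilde Q(\tilde v)\le Q(v_k)\lesssim N$. Given $A$, the $Y_i$ with $i>m+j$ are independent of $\tilde v$. By Lemma 4.2(d), (19) and (21),

$$Q(\tilde v)-\widetilde Q(\tilde v)\lesssim w_{m+j+1}\big(N+k\|\tilde v\|^2\big)\lesssim e^{-\Lambda\tau}N. \tag{22}$$

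Put $\rho_i=A_i-Y_i^\top\tilde v$ and $R=\sum_{\mathcal W}w_i\rho_iY_i$. Optimality gives $R\perp E$, so $R=\Gamma^\top\mu$ for some $\mu\in\mathbb R^q$. By convexity of $\widetilde Q$,

$$Q(v)\ge\widetilde Q(\tilde v)+\sum_{i\le q}\Big[w_i\big(Y_i^\top(v-\tilde v)\big)^2-2\mu_iY_i^\top(v-\tilde v)\Big]\ge\widetilde Q(\tilde v)-\sum_{i\le q}\frac{\mu_i^2}{w_i}. \tag{23}$$

Write $R=cv_j+R'$ with $R'=\sum_{\mathcal W}w_i\rho_iY_i'$. Then $\mu=c\phi+\mu'$, where $\mu'=(\Gamma\Gamma^\top)^{-1}\Gamma R'$. We bound the two parts in turn.

First,

$$c\|v_j\|^2=R^\top\tilde v=\sum_{\mathcal W}w_i\rho_iA_i-\widetilde Q(\tilde v).$$

As $\sum_{\mathcal W}w_iA_i^2=O_P(km^2/n^2)=o_P(N)$, Cauchy–Schwarz gives $|c|\,\|v_j\|^2\lesssim N$. Lemma 4.4(c) then gives

$$c^2\sum_{i\le q}\phi_i^2/w_i\lesssim N/w_q\lesssim e^{-\Lambda\tau}N.$$

Second, the residuals $\rho_i$ do not involve the $Y_i'$. Given $A$, $\Gamma$ and all $(\gamma_i,z_i)$, the vector $\mu'$ is therefore centered Gaussian with covariance at most

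$$\Big(\sum_{\mathcal W}w_i^2\rho_i^2\Big)(\Gamma\Gamma^\top)^{-1}\preceq w_q\widetilde Q(\tilde v)(\Gamma\Gamma^\top)^{-1}.$$

By (G3) and Lemma 4.2(d),

$$\sum_{i\le q}\frac{\mu_i'^2}{w_i}\lesssim\frac{w_qN}{j-1}\sum_{i\le q}\frac1{w_i}\lesssim\frac N\tau.$$

Combining these bounds with (22) and (23) yields

$$(\tilde v-v)^\top C(\tilde v-v)=Q(\tilde v)-Q(v)\lesssim N/\tau.$$

Lemma 4.3 and (19) give $\lambda_{\min}(C)\gtrsim k$, so $\|\tilde v-v\|^2\lesssim N/(\tau k)$. Take the limit along the sequence and then let $\tau\to\infty$ in (21). This proves (18). $\square$

## 6 What the law costs in samples

**Corollary 6.1 (sample complexity of the radial direction).** *Assume (P) and fix $\delta\in(0,1/2)$. Put*

$$n_*=\frac d{\varepsilon^2r^4}+\frac d{\varepsilon^2r}+\min\Big\{\frac{d\,r^{1/3}}{\varepsilon^{2/3}},\ \frac{d^{3/2}}\varepsilon\Big\}.$$

*There are $K,\varepsilon_0>0$, depending only on $p,s_\pm,\delta$, with the following property. For all $d\ge2$, $r>0$ and $0<\varepsilon\le\varepsilon_0$, the guarantee $\Pr\{\sin\theta\le\varepsilon\}\ge1-\delta$ holds if $n\ge Kn_*$ and fails if $d\le n\le n_*/K$.*

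*Proof.* Each of the three terms of $\Delta$ decreases at least as fast as $n^{-1/2}$, and it equals $\varepsilon$ when $n$ is the corresponding term of $n_*$. Also $n_*\ge d/\varepsilon$. Apply Theorem 4.1. $\square$

At fixed small accuracy and $r\ge1$, the radial direction therefore needs $\Theta(d\min\{r^{1/3},\sqrt d\})$ samples. For logistic powers and large $r$, relative approximation of the whole matrix needs $\Theta(rd)$ [1, Corollary 8.2 and Theorem 8.4]. The cheapest radius for accuracy $\varepsilon$ is $r\asymp1/\varepsilon$, where $n_*\asymp d/\varepsilon$.

## 7 Relation to prior work

| Earlier result | Result here | Difference |
|---|---|---|
| Local bridge and its small-radius error bound [1, Theorems 6.1, 6.2] | Theorems 2.1, 3.1, 3.2 | All radii, optimal constants, the equality case, and the exact class of inputs for comparison |
| Logistic monotonicity and endpoint laws [1, Theorem 7.2]; Bernoulli eigenvalue orders [2] | Inequalities (9), (10) | Logistic curves are extremal among all centered activations with given Schwarzian bounds |
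| Angle upper bound for $n\gtrsim rd$, and the limit $r\to\infty$ at fixed $n,d$ [1, Corollary 8.2, Theorem 8.5] | Theorem 4.1 | Matching bounds for all $n,d,r$, the regime left open in [1, Section 13] |
| Spectral overlap limits at fixed $n/d$ and fixed weight function [11, 12] | Theorems 4.1, 5.1 | The weight function and $n/d$ vary with the dimension |

Table 1: Earlier results and what is added.

The objects studied here, the local bridge, and the ordering of samples by distance to the transition hyperplane come from Eriksson [1]. Chardon, Lerasle and Mourtada [3] bound the empirical logistic Hessian from below when $n\gtrsim rd$. The third and fourth phases lie beyond that range.

Several tools are classical. The integration by parts in Theorem 2.1 is a spherical form of Stein's lemma; compare [4]. Passing from Schwarzian bounds to distortion bounds through (5) and Sturm comparison is standard in geometric function theory [5]. Scale-regularity is the increasing generalized failure rate property [6] for the size-biased law of $|Z|$. The Gaussian mixture in Theorem 3.2 is taken from [7], and Step 2 of Theorem 5.1 uses the usual leave-one-out method of random matrix theory.

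The closest finite-sample work outside [1] concerns spectral methods in phase retrieval. Chen, Fannjiang and Liu [13] bound the error of the bottom singular vector of the measurements most nearly orthogonal to the signal. They use a hard cutoff that retains more samples than dimensions, and they prove an upper bound. Lu and Li [11] compute limiting overlaps in the proportional regime, and Mondelli and Montanari [12] extend that analysis to signed weights. Formally inserting the weight $-h(rz)$ in the formulas of [11] and taking a further limit gives the constant in Theorem 5.1(ii). Those theorems do not justify such a joint limit.

## 8 Limitations and next problems

The dependence on $\delta$ in Theorem 4.1 is not optimized. The theorem therefore does not replace the exact limiting distribution or the $1/\delta$ law in [1, Theorem 8.5]. A natural next problem is the limiting distribution of the rescaled angle when $n/r$ stays of constant order, which should connect that law with Theorem 5.1(ii).

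The empirical results use Gaussian input, an even sensitivity, and a Schwarzian bounded away from $0$ and $-\infty$. The probit activation satisfies the lower bounds of Theorem 3.2 but not (P). Uniformity over teachers, including the sharp shell problem of [1], is not addressed.
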